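\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{conditionJ}{Condition J($q$)}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\ran}{\mathcal R}
\newcommand{\dom}{\mathcal D}
\newcommand{\form}{\mathfrak a}
\newcommand{\fd}{f^\dagger}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Implicit iteration for backward heat conduction]
{Implicit iteration in Sobolev scales for backward heat conduction
on $\R^d$: rigidity of the link condition and sharp saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Ill-posed problems, Hilbert scales, implicit iteration,
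link condition, backward heat equation, saturation}
\subjclass[2020]{47A52, 65J20, 35R25, 35K10}

\begin{abstract}
Error bounds for implicit iteration in Hilbert scales rest on a link
condition between the operator and the scale. Under an exponential
link condition they put no upper limit on the smoothness of the
solution. We determine how far this theory extends for backward heat
conduction on $\R^d$ in the Sobolev scale, with a bounded, measurable,
symmetric and uniformly elliptic conductivity. The link condition,
even one-sided and with an arbitrary index function, holds only for
constant conductivity. Equivalently, the final states of the heat flow
include all band-limited functions only in that case. Nevertheless,
the iteration with an $H^s$ penalty, $s\ge0$, and the discrepancy
principle is order optimal on balls of $H^p$ for $0<p\le 2s+1$, and
for $0<p\le 2s+1+\gamma$ if the conductivity is uniformly of class
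$C^\gamma$. For each noninteger $\gamma>0$ we construct such a
conductivity for which every nonzero solution in $H^\infty$ saturates
at this limit under worst case noise, however the parameters are
chosen. For two materials with a plane interface the exact range is
$0<p<2s+3/2$.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}
We consider the recovery of an initial temperature from the
temperature at time one, that is, the equation
\begin{equation}\label{eq}
Af=y,\qquad A=e^{-L},\qquad L=-\dv(a\nabla\,\cdot\,),
\end{equation}
in $X=L^2(\R^d)$, $d\ge1$. Throughout, the conductivity $a$ is a
measurable field of real symmetric matrices with
$\nu I\le a(x)\le\nu^{-1}I$ for some $\nu\in(0,1]$, and $L$ is the
self-adjoint operator of the form
$\form(f,g)=\int a\nabla f\cdot\nabla g\,dx$ on $H^1(\R^d)$. The
solution is denoted by $\fd$, and the data $y^\delta$ satisfy
$\|y^\delta-A\fd\|\le\delta$. We abbreviate $\ell=\log(1/\delta)$.

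Let $B=(I-\Delta)^{1/2}$ and $G=B^{-1}$. The Hilbert scale of $B$
consists of the Sobolev spaces $X_r=H^r(\R^d)$ with norms
$\|f\|_r=\|B^rf\|$. For $s\ge0$ and $\alpha_k>0$, the \emph{implicit
iteration} in this scale is
\begin{equation}\label{it}
f_k^\delta=f_{k-1}^\delta-(A^*A+\alpha_kB^{2s})^{-1}A^*
(Af_{k-1}^\delta-y^\delta),\qquad f_0^\delta=0 .
\end{equation}
Its first step is Tikhonov regularization with an $H^s$ penalty. We
study its error in $X$ on the sets $M_p=\{f:\|f\|_p\le1\}$, $p>0$.
Balls of other radii are covered by scaling.

For finitely smoothing operators, with $\|Af\|$ equivalent to
$\|f\|_{-b}$, Natterer \cite{na84} proved order optimality of Tikhonov
regularization under the restriction $p\le 2s+b$. Infinitely smoothing
operators were included in \cite{ma94,npt05} by means of \emph{link
conditions} such as
\begin{equation}\label{link}
m\|\varrho(G)f\|\le\|Af\|\qquad\text{for all }f\in X,
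\end{equation}
where $m>0$ and $\varrho$ is an index function, that is, continuous
and strictly increasing with $\varrho(0+)=0$. Jin and Tautenhahn
\cite{jt11} developed this theory for the iteration (\ref{it}), and
they name inverse heat conduction as a source of infinitely smoothing
operators. All their error bounds in $X$ assume (\ref{link}), and some
also assume the reverse inequality. For constant $a$ one may take
$\varrho(t)=\exp(-ct^{-2})$ with $c$ large. Then
\cite[Theorem 4.8]{jt11} gives the rate $\ell^{-p/2}$ for all $p>s>0$,
so that no restriction of Natterer's type remains.

We ask for which conductivities the hypothesis (\ref{link}) holds, and
for which the conclusion holds. The best possible rate on $M_p$ is
$\ell^{-p/2}$ for every $a$ and $p$, and the answers are as follows.
\begin{enumerate}
\item[(i)] Condition (\ref{link}) holds with some index function if
and only if $a$ is constant (Theorem \ref{t-rigid}). In particular, it
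forces $A$ and $B$ to commute.
\item[(ii)] The iteration with a fixed $s$ is order optimal for all
$p$ if and only if $a$ is smooth with bounded derivatives of all
orders. It is always order optimal for $p\le2s+1$, and for
$p\le2s+1+\gamma$ if $a$ is uniformly of class $C^\gamma$
(Theorem \ref{t-range}).
\item[(iii)] For each noninteger $\gamma>0$ there are conductivities,
arbitrarily close to $I$ in the $C^\gamma$ norm, for which the worst
case error at \emph{every} nonzero $\fd\in H^\infty=\bigcap_rX_r$ is
at least $c\,\ell^{-(2s+1+\gamma)/2}$. This holds even if the stopping
index and all $\alpha_k$ are chosen with knowledge of $\fd$
(Theorem \ref{t-weier}).
\item[(iv)] For two homogeneous isotropic materials separated by a
hyperplane, order optimality holds if and only if $p<2s+3/2$
(Theorem \ref{t-layer}).
\end{enumerate}
Thus a restriction of Natterer's type returns for this infinitely
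smoothing problem, and the regularity of the medium takes the place of
the degree of smoothing. The results concern $\R^d$ and the Sobolev
scale. In the scale generated by $(I+L)^{1/2}$ the link condition is
trivial, but then the penalty depends on $a$, and for rough $a$ so do
the smoothness classes.

The closest earlier results are of two kinds. Egger and Hofmann
\cite{eh18} and Werner and Hofmann \cite{wh20} replace the link
condition by a conditional stability estimate in $X_{-b}$, which may
be logarithmic in \cite{wh20}. They obtain upper bounds for Tikhonov
regularization for $p$ between $s$ and $2s+b$. The part $s<p\le2s+1$
of (ii) is the counterpart of their case $b=1$. For $s=0$, Neubauer
\cite{ne97} and Hohage and Weidling \cite{hw17} characterize rates by
the decay of the spectral tail of $\fd$. In \cite{hw17} this decay is
identified with Besov smoothness when $A^*A$ is a function of a
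Laplace--Beltrami operator, which includes backward heat conduction.
Our Theorem \ref{t-char} carries the spectral tail criterion, for
problem (\ref{eq}), over to penalties that do not commute with $A$.
We also mention that the optimality of logarithmic stability for
backward heat equations is studied in \cite{krs21}, that link
conditions are related to range inclusions in \cite{bhty06}, and that
ranges of heat operators on Euclidean spaces, spheres and hyperbolic
spaces are described in \cite{ha04}. We know of no earlier version of
(i), (iii) or (iv).

Section \ref{s2} compares the spectral projections of $L$ and $B$ and
collects regularity results. Section \ref{s3} proves (i). Section
\ref{s4} characterizes order optimality, and Section \ref{s5}
evaluates the criterion and constructs the examples. The last two
sections do not depend on Section \ref{s3}.

\section{Preliminaries}\label{s2}
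The letters $c$ and $C$ denote positive constants that may change from
line to line. We write $\asymp$ for two-sided bounds up to such
constants, valid for all small $\delta$. Range and domain are denoted
by $\ran$ and $\dom$. Spaces are real and are complexified when the
Fourier transform is used.

\subsection{Properties of the iteration}
Put $T=AG^s$ and
\[
\sigma_n=\sum_{k=1}^n\frac1{\alpha_k},\qquad
r_n(\lambda)=\prod_{k=1}^n\frac{\alpha_k}{\lambda+\alpha_k},\qquad
g_n(\lambda)=\frac{1-r_n(\lambda)}{\lambda},
\]
with $\sigma_0=0$ and $r_0=1$. By \cite[Proposition 2.1]{jt11}, see
also \cite{hg98}, we have
\begin{equation}\label{rep}
f_n^\delta=G^sg_n(T^*T)T^*y^\delta=G^{2s}A\,g_n(TT^*)y^\delta,\qquad
y^\delta-Af_n^\delta=r_n(TT^*)y^\delta,
\end{equation}
and, for $\lambda>0$,
\begin{equation}\label{filt}
0\le r_n\le1,\qquad 0\le g_n\le\sigma_n,\qquad \lambda g_n\le1,\qquad
\sigma_n\lambda r_n\le1 .
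\end{equation}
Hence also $\sqrt\lambda\,g_n\le\sqrt{\sigma_n}$ and
$\sqrt{\sigma_n\lambda}\,r_n\le1$.

For upper bounds we fix $\tau>1$ and a sequence $(\alpha_k)$ with
\begin{equation}\label{growth}
\sigma_n\to\infty\qquad\text{and}\qquad
\sigma_n\le C(1+\sigma_{n-1})\quad(n\ge1),
\end{equation}
for instance a constant or a decreasing geometric sequence. The
\emph{discrepancy principle} stops at the first $n\ge0$ with
$\|Af_n^\delta-y^\delta\|\le\tau\delta$. For lower bounds we use
\begin{equation}\label{oracle}
e_s(\fd,\delta)=\sup_{\|y^\delta-A\fd\|\le\delta}\
\inf_{n\ge0,\ \alpha_1,\dots,\alpha_n>0}\|f_n^\delta-\fd\| .
\end{equation}
No rule for choosing $n$ and the $\alpha_k$ has a smaller worst case
error at $\fd$. Note that $e_s(t\fd,t\delta)=t\,e_s(\fd,\delta)$ for
$t>0$.

\subsection{Two families of spectral projections}
Let $\Lambda=(I+L)^{1/2}$ and $\kappa=2\nu^{-1/2}$. Then
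$\dom(\Lambda)=X_1$ and
\begin{equation}\label{kato}
\|\Lambda f\|\le\tfrac\kappa2\|f\|_1,\qquad
\|f\|_1\le\tfrac\kappa2\|\Lambda f\| .
\end{equation}
Let $P_N$ and $F_N$ be the spectral projections of $\Lambda$ and $B$,
respectively, for the interval $[0,N]$, and put $Q_N=I-P_N$. The
elements of $\bigcup_N\ran(F_N)$ are called \emph{band-limited}.
Since $A=e^{I-\Lambda^2}$,
\begin{equation}\label{AP}
\|A^{-1}P_N\|\le e^{N^2},\qquad \|AQ_N\|\le e^{1-N^2}.
\end{equation}

\begin{proposition}\label{p-lift}
Let $N\ge1$.
\begin{enumerate}
\item[(i)] Let $(\Pi,\Pi')$ be $(P_N,F_{\kappa N})$ or
$(F_{N/\kappa},P_N)$. For every $b\in\ran(\Pi)$ there is
$\varphi\in\ran(\Pi')$ with $\Pi\varphi=b$ and $\|\varphi\|\le2\|b\|$.
\item[(ii)] For $r\ge0$ and $f\in X_r$ we have
$\|f\|\le2(\kappa/N)^r\|f\|_r+2e^{N^2}\|Af\|$.
\item[(iii)] There is $\varphi_N\in\ran(F_{2\kappa N})$ with
$\|\varphi_N\|=1$ and $P_N\varphi_N=0$.
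\end{enumerate}
\end{proposition}
\begin{proof}
For both pairs, (\ref{kato}) gives $\|(I-\Pi')\Pi\|\le1/2$. Hence
$\Pi\Pi'$ is invertible on $\ran(\Pi)$, with an inverse of norm at
most $2$, and $\varphi=\Pi'(\Pi\Pi')^{-1}b$ proves (i). The same bound
gives
\[
\|f\|\le\|P_Nf\|+\|Q_NF_{N/\kappa}f\|+\|(I-F_{N/\kappa})f\|
\le e^{N^2}\|Af\|+\tfrac12\|f\|+(\kappa/N)^r\|f\|_r ,
\]
which is (ii). For (iii) take
$0\ne h\in\ran(F_{2\kappa N}-F_{\kappa N})$, and by (i) choose
$\varphi\in\ran(F_{\kappa N})$ with $P_N\varphi=P_Nh$. As
$h\perp\varphi$, the element $h-\varphi$ is nonzero and can be
normalized.
\end{proof}

\begin{proposition}\label{p-minimax}
For $p>0$ and $0<\delta<1$, every reconstruction method has worst case
error at least $(2\kappa)^{-p}(1+\ell)^{-p/2}$ on $M_p$.
\end{proposition}
\begin{proof}
Let $N^2=1+\ell$ and $f=(2\kappa N)^{-p}\varphi_N$. Then $f\in M_p$,
and $\|Af\|\le\delta$ by (\ref{AP}). So both $f$ and $-f$ are
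compatible with the data $y^\delta=0$.
\end{proof}

Proposition \ref{p-upper} with $s=p$ will show that this order is
attained. A method is therefore called \emph{order optimal} on $M_p$
if its worst case error there is $O(\ell^{-p/2})$. For the iteration,
this property will be decided by the following inequality of Jackson
type, in which $q>0$.

\begin{conditionJ}
There is $C$ with $\|Q_Nf\|\le CN^{-q}\|f\|_q$ for all $f\in X_q$ and
$N\ge1$.
\end{conditionJ}

By (\ref{kato}), J(1) always holds. The splitting $f=F_Nf+(I-F_N)f$
shows that J($q$) implies J($q'$) for $0<q'<q$.

\subsection{Regularity of the conductivity}
For $\gamma=k+\theta$ with an integer $k\ge0$ and $0<\theta\le1$, let
$C_b^\gamma$ be the space of functions on $\R^d$ whose derivatives up
to order $k$ are bounded and uniformly $\theta$-H\"older continuous.
Put $C_b^\infty=\bigcap_\gamma C_b^\gamma$. Functions that agree
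almost everywhere are identified. We use three classical facts: the
estimate of Nash \cite{na58}, and Schauder and $L^2$ regularity
\cite[Chapters 6, 8 and 9]{gt}.
\begin{enumerate}
\item[(R1)] There is $\theta\in(0,1)$ with
$\|e^{-tL}f\|_{C_b^\theta}\le C(1+t^{-d/4-\theta/2})\|f\|$ for $t>0$.
\item[(R2)] Let $\gamma>0$ be noninteger and $a\in C_b^\gamma$. If
$f\in\dom(L)$ is bounded and $Lf\in C_b^\gamma$, then
$\|f\|_{C_b^{\gamma+1}}\le C(\|f\|_{L^\infty}+\|Lf\|_{C_b^\gamma})$.
\item[(R3)] If $a$ has bounded derivatives up to order $k$, then
$\|f\|_m\le C\|\Lambda^mf\|$ for $f\in\dom(\Lambda^m)$ and
$m=0,\dots,k+1$.
\end{enumerate}

\begin{proposition}\label{p-smooth}
If $\ran(F_2)\subset\dom(L^k)$ for all $k$, then $a\in C_b^\infty$.
\end{proposition}
\begin{proof}
Let $\mathcal E=\bigcap_k\dom(L^k)$, with the seminorms $\|L^kf\|$.
By the closed graph theorem, $\ran(F_2)$ embeds continuously in
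$\mathcal E$. Choose real Schwartz functions $f_1,\dots,f_d$ with
Fourier transforms supported in $|\xi|\le1/2$ such that
$\nabla f_1(0),\dots,\nabla f_d(0)$ are linearly independent. The
translates of the $f_i$ and of the products $f_if_j$ form a bounded
subset of $\mathcal E$. The product rule in the form $\form$ gives
\[
2\,a\nabla f_i\cdot\nabla f_j=f_iLf_j+f_jLf_i-L(f_if_j),
\]
and likewise for the translates. These equations can be solved for
$a$ on a ball of fixed radius around any point. Hence a continuous
embedding $\mathcal E\subset C_b^\gamma$ implies $a\in C_b^\gamma$.
For noninteger $\gamma$, (R2) then yields a continuous embedding
$\mathcal E\subset C_b^{\gamma+1}$, because $L$ is continuous on
$\mathcal E$. To start the induction, insert (R1) into
\[
(I+L)^{-k}=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{-t}e^{-tL}\,dt
\]
with $k$ large. This gives $\mathcal E\subset C_b^\theta$.
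\end{proof}

\section{The link condition}\label{s3}
The link condition implies that the power series in time of the heat
flow converges for each plane wave, in a disc that does not depend on
the frequency. We will deduce that the high frequency phase of these
waves is an entire function of time. This yields global classical
solutions of a Hamilton--Jacobi equation, which exist only in a
homogeneous medium. Since $\varrho$ is arbitrary, no growth bound in
the frequency is available. Our first proposition needs none.

\subsection{An extension property of holomorphic functions}
The idea goes back to Thullen's theorem \cite{th35} on the extension
of analytic sets across a hypersurface. We give a direct proof, which
also controls the dependence on a parameter.

\begin{proposition}\label{p-entire}
Let $\D\subset\C$ be an open disc centered at $0$, and let $u$ be
holomorphic on $\D\times\C$ with $u(0,z)=u(t,0)=1$. Write
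$\log u=\sum_{j,l\ge1}c_{jl}t^jz^l$ near the origin, and assume that
$c_{jl}=0$ for $l>j+1$. Then
\[
Z(\zeta)=\sum_{j\ge1}c_{j,j+1}\zeta^{j+1}
\]
is entire. If $u$ depends on $x\in\R^d$, is continuous in $(t,z,x)$
and satisfies these assumptions for each $x$, then $Z$ is locally
bounded in $(\zeta,x)$.
\end{proposition}
\begin{proof}
The function $U(\zeta,t)=u(t,\zeta/t)$ is holomorphic on
$\C\times(\D\setminus\{0\})$, and $U(0,t)=1$. Since
$|c_{jl}|\le C\varepsilon^{-j-l}$ for some small $\varepsilon>0$, both
$Z$ and $H(\zeta,t)=\sum_{l\le j}c_{jl}\zeta^lt^{j-l}$ converge for
$|\zeta|,|t|<\varepsilon^2$. The identity $U=\exp(Z/t+H)$ holds there
if $|\zeta|<\varepsilon|t|$, and so by continuation whenever $t\neq0$.

Let $\Omega$ be the open disc of convergence of $Z$, and put
$V=Ue^{-Z/t}$ on $\Omega\times(\D\setminus\{0\})$. The Laurent
coefficients of $V$ with respect to $t$ are holomorphic in $\zeta$.
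Those of negative index vanish for small $\zeta$, hence on $\Omega$.
So $V$ is holomorphic on $\Omega\times\D$.

Whenever $U(\zeta,\cdot)$ has no zero on a circle $|t|=r$ in $\D$, put
\[
\mu_k(\zeta)=\frac1{2\pi i}\oint_{|t|=r}t^k\,
\frac{\partial_tU(\zeta,t)}{U(\zeta,t)}\,dt,\qquad
\Phi(\zeta,\lambda)=\exp\Big(-\sum_{k\ge1}\mu_k(\zeta)
\frac{\lambda^k}{k}\Big),
\]
where $|\lambda|<1/r$. Suppose in addition that $\zeta\in\Omega$, and
let $t_1,\dots,t_n$ be the zeros of $V(\zeta,\cdot)$ in $|t|<r$,
counted with multiplicity. From
$\partial_tU/U=\partial_tV/V-Z/t^2$ we get $\mu_0=n$,
$\mu_1=\sum_it_i-Z$, and $\mu_k=\sum_it_i^k$ for $k\ge2$. Therefore
\begin{equation}\label{Zbound}
|Z(\zeta)|\le|\mu_1(\zeta)|+r\mu_0(\zeta)
\end{equation}
and
\begin{equation}\label{Phi}
\Phi(\zeta,\lambda)=e^{Z(\zeta)\lambda}\prod_{i=1}^n(1-t_i\lambda).
\end{equation}

Assume that $\Omega\ne\C$, and let $\zeta_0\in\partial\Omega$.
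Dividing $U$ by a power of $\zeta-\zeta_0$ does not affect
(\ref{Zbound}) and (\ref{Phi}), so we may suppose that
$U(\zeta_0,\cdot)\not\equiv0$. Choose $r$ and a disc $\Omega_0$ around
$\zeta_0$ such that $U\ne0$ on $\Omega_0\times\{|t|=r\}$. Then the
$\mu_k$ and $\Phi$ are holomorphic for $\zeta\in\Omega_0$, and $\mu_0$
is constant there. Let $k\le\mu_0$ be the largest degree of the
polynomial in (\ref{Phi}) for $\zeta\in\Omega_0\cap\Omega$, and put
\[
W(\zeta,\lambda)=\det\big(\partial_\lambda^{i+j}\Phi(\zeta,\lambda)
\big)_{i,j=0}^k,\qquad\zeta\in\Omega_0 .
\]
For $\zeta\in\Omega_0\cap\Omega$, the functions
$\Phi,\dots,\partial_\lambda^k\Phi$ solve
$(\partial_\lambda-Z(\zeta))^{k+1}y=0$, and $W$ is their Wronskian.
Abel's identity gives
\begin{equation}\label{abel}
\partial_\lambda W(\zeta,0)=(k+1)Z(\zeta)W(\zeta,0).
\end{equation}
At a point $\zeta$ where the degree equals $k$, these solutions are
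linearly independent, so $W(\zeta,0)\ne0$. Thus (\ref{abel}) continues
$Z$ meromorphically to $\Omega_0$. By (\ref{Zbound}) the continuation
has no pole at $\zeta_0$. So $Z$ has no singular point on its circle
of convergence, which is impossible. Hence $\Omega=\C$.

For the last assertion we return to the undivided $U$ and fix $x_0$.
Since $U(0,t)=1$, the set of $\zeta$ with $U(\zeta,\cdot)\equiv0$ at
$x=x_0$ has no accumulation point in $\C$. So there are arbitrarily
large circles $|\zeta|=R$ that avoid it. For each $\zeta_0$ on such a
circle there is an $r$ such that $U\ne0$ on $|t|=r$ for all
$(\zeta,x)$ near $(\zeta_0,x_0)$. Then (\ref{Zbound}) bounds $Z$ near
$(\zeta_0,x_0)$. By compactness of the circle and the maximum
principle, $Z$ is bounded for $|\zeta|\le R$ and $x$ near $x_0$.
\end{proof}

\subsection{Global solutions of the Hamilton--Jacobi equation}
The next proof uses the classical fact that a smooth solution makes
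its characteristics action minimizing.

\begin{proposition}\label{p-hj}
Let $a\in C_b^\infty$. Assume that for every $\eta\in\R^d$ the problem
\begin{equation}\label{hj}
\partial_tS+a\nabla S\cdot\nabla S=0,\qquad S(0,x)=\eta\cdot x,
\end{equation}
has a real solution $S\in C^2(\R\times\R^d)$. Then $a$ is constant.
\end{proposition}
\begin{proof}
We measure speeds and lengths in the metric
$|v|_x^2=v\cdot a(x)^{-1}v$. Along any piecewise $C^1$ curve $x(t)$,
\begin{equation}\label{calib}
\frac d{dt}S(t,x(t))=\nabla S\cdot\dot x-a\nabla S\cdot\nabla S
\le\tfrac14|\dot x|_{x(t)}^2,
\end{equation}
with equality if $\dot x=2a\nabla S$. Let $x^*(t)$ solve this
differential equation with $x^*(0)=x_0$. Differentiating (\ref{hj}) in
$t$ shows that $\partial_tS$ is constant along $x^*$. Its value is
$-E$, where $E=\eta\cdot a(x_0)\eta$. Hence $x^*$ has speed
$2\sqrt E$, exists for all $t$, and satisfies
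$S(t,x^*(t))=\eta\cdot x_0+tE$.

Let $x_1\in\R^d$, and let $l$ be the length of the segment from $x_1$
to $x_0$. Follow this segment and then $x^*|_{[0,t]}$, at constant
speed and in total time $t$. Integration of (\ref{calib}) gives
\[
\eta\cdot x_0+tE\le\eta\cdot x_1+\frac{(l+2t\sqrt E)^2}{4t}.
\]
Letting $t\to\infty$, we find $\eta\cdot(x_0-x_1)\le l\sqrt E$. For
$v\neq0$ and $\varepsilon>0$, choose $x_1=x_0+\varepsilon v$ and
$\eta=-a(x_0)^{-1}v$. The inequality becomes
\[
\varepsilon|v|_{x_0}\le\int_0^\varepsilon|v|_{x_0+\theta v}\,d\theta .
\]
So the derivative of $\theta\mapsto|v|_{x_0+\theta v}$ at $0$ is
nonnegative, and replacing $v$ by $-v$ shows that it vanishes. Thus
$v\cdot\nabla(v\cdot a^{-1}v)=0$ on $\R^d$ for every $v$.

It follows that the Fourier transform of the bounded function
$v\cdot a^{-1}v$ is supported in the hyperplane $v\cdot\xi=0$. Given
$\xi_0\ne0$, choose a basis $v_1,\dots,v_d$ with $v_i\cdot\xi_0>0$.
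Polarization with the vectors $v_i$ and $v_i+v_j$ shows that the
Fourier transform of $a^{-1}$ vanishes near $\xi_0$. So the entries of
$a^{-1}$ are polynomials. Being bounded, they are constant.
\end{proof}

\subsection{Rigidity}

\begin{theorem}\label{t-rigid}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The link condition (\ref{link}) holds for some $m>0$ and
some index function $\varrho$.
\item[(b)] The range of $e^{-L}$ contains all band-limited functions
in $L^2(\R^d)$.
\item[(c)] The conductivity $a$ is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
If (c) holds, then (a) holds with $m=1$ and
$\varrho(t)=\exp(-\nu^{-1}t^{-2})$. If (a) holds, then
$\ran(\varrho(G))\subset\ran(A)$ by Douglas' lemma \cite{do66}. Since
$\varrho\ge\varrho(1/N)>0$ on $[1/N,1]$, this gives (b). We now assume
(b) and prove (c) in three steps.

\emph{First step: plane waves.} By the closed graph theorem,
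$A^{-1}F_N$ is bounded for each $N$. Since
$\lambda^je^{-\lambda}\le j!$ for $\lambda\ge0$, we get
$\|L^jF_N\|\le C_N\,j!$ for all $j$. Proposition \ref{p-smooth} yields
$a\in C_b^\infty$. By (R3), the Sobolev embedding theorem and
$(j+k)!\le 2^{j+k}j!\,k!$, we have
\begin{equation}\label{pt}
\sup_x|\partial^\beta L^jf(x)|\le C_{\beta,R}\,2^jj!\,\|f\|
\end{equation}
for each multi-index $\beta$, whenever $\hat f$ is supported in
$[-R,R]^d$.

Regard $L$ as a differential operator and put
$\pi_j(x,\xi)=e^{-ix\cdot\xi}(-L)^je^{ix\cdot\xi}$. This is a
polynomial in $\xi$ of degree at most $2j$, and
\[
(-L)^jf(x)=(2\pi)^{-d/2}\int e^{ix\cdot\xi}\pi_j(x,\xi)\hat f(\xi)\,d\xi .
\]
By (\ref{pt}) and duality, the norm of
$\partial_x^\beta(e^{ix\cdot\xi}\pi_j)$ in $L^2([-R,R]^d,d\xi)$ is at
most $C_{\beta,R}2^jj!$. By Leibniz' rule the same holds for
$\partial_x^\beta\pi_j$. Next, a polynomial $\pi$ of degree at most
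$n$ satisfies
\[
\max_{\xi\in\C^d,\ |\xi_i|\le R}|\pi(\xi)|
\le C_d\,3^nR^{-d/2}\|\pi\|_{L^2([-R,R]^d)} .
\]
To see this, scale to $R=1$ and expand in products of Legendre
polynomials. By Laplace's integral formula, the Legendre polynomial of
degree $l$ is bounded by $(1+\sqrt2)^l$ on the unit disc, and the
remaining factors grow polynomially in $n$. We conclude that
\begin{equation}\label{pij}
|\partial_x^\beta\pi_j(x,\xi)|\le C_{\beta,R}\,18^jj!
\qquad(x\in\R^d,\ \xi\in\C^d,\ |\xi_i|\le R).
\end{equation}
The point is that the base $18$ does not depend on $R$.

Fix $\eta\in\R^d$, let $\D=\{|t|<1/18\}$, and define
\[
u(t,z,x)=\sum_{j\ge0}\frac{t^j}{j!}\,\pi_j(x,-iz\eta).
\]
By (\ref{pij}), this series and all its $x$-derivatives converge
uniformly for $x\in\R^d$ and $(t,z)$ in compact subsets of
$\D\times\C$, and they are bounded there. We have
$u(0,z,x)=u(t,0,x)=1$, and $e^{z\eta\cdot x}u$ is annihilated by
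$\partial_t+L$.

\emph{Second step: the phase.} There is $r_1>0$ with $|u-1|\le1/2$ for
$|t|\le r_1$, $|z|\le1$ and all $x$. On this set we write
\[
\phi=z\,\eta\cdot x+\log u=\sum_{j\ge0}t^j\phi_j(z,x),\qquad
\phi_0=z\,\eta\cdot x .
\]
The heat equation becomes
$\partial_t\phi=a\nabla\phi\cdot\nabla\phi+\dv(a\nabla\phi)$, that is,
\[
(j+1)\phi_{j+1}=\sum_{i=0}^ja\nabla\phi_i\cdot\nabla\phi_{j-i}
+\dv(a\nabla\phi_j).
\]
By induction, $\phi_j$ is a real polynomial in $z$ of degree at most
$j+1$. Its coefficient $S_j(x)$ of $z^{j+1}$ satisfies
\begin{equation}\label{rec}
S_0=\eta\cdot x,\qquad
(j+1)S_{j+1}=\sum_{i=0}^ja\nabla S_i\cdot\nabla S_{j-i}.
\end{equation}
Cauchy's estimates for the $x$-derivatives of $\log u$ give
$\|S_j\|_{C^3(\R^d)}\le Cr_1^{-j}$ for $j\ge1$.

\emph{Third step: continuation to all times.} The degree bound shows
that Proposition \ref{p-entire} applies to $u$. Hence, for every
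closed ball $K\subset\R^d$ and every $R>0$, we have
$\|S_j\|_{C(K)}\le C_{K,R}R^{-j}$. By the interpolation inequality
\[
\|S_j\|_{C^2(K)}\le C_K\|S_j\|_{C(K)}^{1/3}\|S_j\|_{C^3(K)}^{2/3},
\]
the $C^2(K)$ norms also decay faster than any geometric sequence.
So $S(t,x)=\sum_{j\ge0}(-t)^jS_j(x)$ belongs to $C^2(\R\times\R^d)$,
and by (\ref{rec}) it solves (\ref{hj}). As $\eta$ was arbitrary,
Proposition \ref{p-hj} gives (c).
\end{proof}

\section{Order optimality without a link condition}\label{s4}

\subsection{Discrepancy principle}
We begin with an upper bound for individual solutions. It includes
high order regularization, $s>p$.

\begin{proposition}\label{p-upper}
Let $s\ge0$ and $p>0$. If $p\le2s$, assume $\fd\in M_p$. If $p>2s$,
assume $\fd=G^{2s}w$ with $\|w\|\le1$ and $\|Q_Nw\|\le C_1N^{2s-p}$
for $N\ge1$. Then, under (\ref{growth}) and for $\delta\le\delta_0$,
the discrepancy principle stops, and
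\[
\|f_n^\delta-\fd\|\le C\ell^{-p/2}.
\]
The constants $C$ and $\delta_0>0$ depend only on $s$, $p$, $\nu$,
$\tau$, $C_1$ and the constant in (\ref{growth}).
\end{proposition}
\begin{proof}
Let $N=\sqrt\ell/2$, so that $e^{N^2}=\delta^{-1/4}$, and put
$N'=N/\kappa$. We may assume $N'\ge1$. We first construct $z,v,h\in X$
with $\fd=G^s(T^*z+v)+h$ and
\begin{equation}\label{dec}
\|z\|\le C\delta^{-1/2},\quad\|v\|\le CN^{s-p},\quad
\|h\|\le CN^{-p},\quad\|Ah\|\le C\delta^2 .
\end{equation}
Each of the following three cases uses Proposition \ref{p-lift}(i).

If $p<s$, choose $\varphi\in\ran(F_{3\kappa N})$ with
$P_{3N}\varphi=P_{3N}(I-F_N)\fd$ and $\|\varphi\|\le2N^{-p}$. Put
$z=0$, $v=B^s(F_N\fd+\varphi)$ and $h=(I-F_N)\fd-\varphi$. Since
$h=Q_{3N}h$ and $\|AQ_{3N}\|\le e\,\delta^{9/4}$, we obtain
(\ref{dec}).

If $s\le p\le2s$, let $w=B^{2s}\fd\in X_{p-2s}$. Choose
$b\in\ran(P_N)$ with $F_{N'}b=F_{N'}w$ and $\|b\|\le2(N')^{2s-p}$.
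Then $w-b=(I-F_{N'})w-(I-F_{N'})b$, so that
$\|w-b\|_{-s}\le3(N')^{s-p}$.

If $p>2s$, choose $b_1\in\ran(P_N)$ with $F_{N'}b_1=F_{N'}Q_Nw$ and
$\|b_1\|\le2\|Q_Nw\|$, and let $b=P_Nw+b_1$. Then $\|b\|\le3$ and
$F_{N'}(w-b)=0$, so that
$\|w-b\|_{-s}\le3(N')^{-s}\|Q_Nw\|\le CN^{s-p}$.

In the last two cases put $z=A^{-1}b$, $v=G^s(w-b)$ and $h=0$. Since
$\|z\|\le C\delta^{-1/4}N^{2s}$, we again obtain (\ref{dec}).

Now let $u=T^*z+v$, $\omega=y^\delta-Tu$ and $\tau_1=(1+\tau)/2$. As
$Tu=A\fd-Ah$, we have $\|\omega\|\le\tau_1\delta$ for small $\delta$.
By (\ref{rep}) and (\ref{filt}), for $k\ge1$,
\[
\|y^\delta-Af_k^\delta\|\le\tau_1\delta+\sigma_k^{-1}\|z\|
+\sigma_k^{-1/2}\|v\| .
\]
Hence the stopping index $n$ is finite. If $n\ge2$, the left side
exceeds $\tau\delta$ for $k=n-1$, which gives
\[
(\tau-\tau_1)\,\delta^2\sigma_{n-1}\le\delta\|z\|
+\|v\|\,\delta\sqrt{\sigma_{n-1}} .
\]
Together with (\ref{growth}) and (\ref{dec}) this implies
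\begin{equation}\label{noise}
\delta\sqrt{\sigma_n}\le C\big(\|v\|+\sqrt{\delta\|z\|}+\delta\big)
\le CN^{s-p}.
\end{equation}
For $n\le1$, (\ref{noise}) follows from (\ref{growth}) and (\ref{dec})
directly.

Put $u_n=r_n(T^*T)u$. Then
$\|Tu_n\|=\|r_n(TT^*)(y^\delta-\omega)\|\le2\tau\delta$, and
\[
\|u_n\|^2\le(u_n,u)=(Tu_n,z)+(u_n,v)\le2\tau\delta\|z\|+\|u_n\|\|v\| .
\]
So $\|u_n\|\le CN^{s-p}$. The element
\[
f=G^su-f_n^\delta=G^s\big(u_n-g_n(T^*T)T^*\omega\big)
\]
therefore satisfies $\|f\|_s\le CN^{s-p}$, by (\ref{noise}), and
$\|Af\|\le2\tau\delta$. Proposition \ref{p-lift}(ii) yields
$\|f\|\le C(N^{-p}+\delta^{3/4})$. Since $\fd-f_n^\delta=f+h$, the
assertion follows.
\end{proof}

\subsection{Arbitrary parameter choice}
The next estimate bounds the spectral tail of $B^{2s}\fd$ by the
error (\ref{oracle}).

\begin{proposition}\label{p-lower}
Let $s\ge0$. There are $K,\delta_0>0$, depending only on $s$ and
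$\nu$, with the following property. If $\fd=G^{2s}w$ with
$\|w\|\le1$, $\delta\le\delta_0$ and $M\ge N=K\sqrt\ell$, then
\begin{equation}\label{low}
\|Q_Nw\|\le2(\kappa M)^{2s}\big(e_s(\fd,\delta)+\delta\big)+3\|Q_Mw\| .
\end{equation}
\end{proposition}
\begin{proof}
We first choose noise that rules out very large $\sigma_n$. Assume
$\ell\ge1$, let $N_1^2=1+2\ell$, and let $\varphi=\varphi_{N_1}$ be as
in Proposition \ref{p-lift}(iii). By (\ref{kato}) we have
$\|\Lambda\varphi\|\le\kappa^2N_1$. Jensen's inequality for the
spectral measure of $\varphi$ gives
\[
\|A\varphi\|\ge(A\varphi,\varphi)\ge e^{-\form(\varphi,\varphi)}
\ge\delta^\beta,\qquad\beta=3\kappa^4 .
\]
The unit vector $\omega=A\varphi/\|A\varphi\|$ lies in
$\ran(Q_{N_1})$, so $\|A\omega\|\le\delta^2$ by (\ref{AP}). Take
$y^\delta=A\fd+\delta\omega$. Then $y^\delta=A\tilde f$ with
$\tilde f=\fd+\delta\varphi/\|A\varphi\|$, and for small $\delta$,
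\[
\|\tilde f\|_s\le1+\delta^{1-\beta}(2\kappa N_1)^s\le\delta^{-\beta}.
\]

If $\sigma_n\ge\delta^{-2\beta-4}$, then (\ref{rep}) and (\ref{filt})
give
$\|Af_n^\delta-y^\delta\|\le\sigma_n^{-1/2}\|\tilde f\|_s\le\delta^2$.
Consequently
\[
\delta^2\|f_n^\delta-\fd\|\ge(f_n^\delta-\fd,A\omega)
=(Af_n^\delta-y^\delta,\omega)+\delta\ge\delta-\delta^2 .
\]
For small $\delta$ such an iterate has error larger than $1$, whereas
$f_0^\delta=0$ has error at most $1$. So for this $y^\delta$ the
infimum in (\ref{oracle}) may be restricted to
$\sigma_n\le\delta^{-2\beta-4}$.

For these parameters, $f_n^\delta=G^{2s}Az$ with
$\|z\|\le\sigma_n\|y^\delta\|\le2\delta^{-2\beta-4}$. With
$K^2=2\beta+6$, (\ref{AP}) gives
$\|G^{2s}Q_NAz\|\le2e\,\delta^2\le\delta$. Therefore
\begin{equation}\label{dist}
D:=\dist\big(\fd,G^{2s}\ran(P_N)\big)\le e_s(\fd,\delta)+\delta .
\end{equation}

We bound $D$ from below by duality. Let $b=(P_M-P_N)w$. By Proposition
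\ref{p-lift}(i) there is $\psi\in\ran(F_{\kappa M})$ with $P_M\psi=b$
and $\|\psi\|\le2\|b\|$. Then $P_N\psi=0$, so for every
$b'\in\ran(P_N)$,
\[
(\fd-G^{2s}b',B^{2s}\psi)=(w,\psi)=\|b\|^2+(Q_Mw,\psi).
\]
Hence $\|b\|\le2(\kappa M)^{2s}D+2\|Q_Mw\|$. Together with
(\ref{dist}) and $Q_Nw=b+Q_Mw$, this proves (\ref{low}).
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{t-char}
Let $s\ge0$, $p>0$ and $\tau>1$, and fix a sequence $(\alpha_k)$ with
(\ref{growth}). The following statements are equivalent.
\begin{enumerate}
\item[(a)] The iteration (\ref{it}) with the discrepancy principle is
order optimal on $M_p$.
\item[(b)] $\sup_{\fd\in M_p}e_s(\fd,\delta)=O(\ell^{-p/2})$ as
$\delta\to0$.
\item[(c)] Either $p\le2s$, or $p>2s$ and J($p-2s$) holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (c) implies (a) by Proposition
\ref{p-upper}. Assume (b) and put $q=p-2s$. Since J(1) holds, only
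$q>1$ needs a proof. Let $J_N=\sup\{\|Q_Nw\|:\|w\|_q\le1\}$. For large
$N$, apply (\ref{low}) with $\delta=\exp(-N^2/K^2)$ and $M=4N$. This
gives $J_N\le CN^{-q}+3J_{4N}$, and by iteration
\[
J_N\le CN^{-q}\sum_{i=0}^{k-1}(3\cdot4^{-q})^i+3^kJ_{4^kN}.
\]
The sum is bounded in $k$, and the last term is $O((3/4)^k)$ by J(1).
Hence $J_N\le CN^{-q}$.
\end{proof}

In particular, if the discrepancy principle fails to be order optimal,
then so does every other parameter choice. From now on we say that
\emph{the iteration is order optimal on $M_p$} if (a)--(c) hold.

\section{Saturation}\label{s5}

\subsection{H\"older continuous conductivities}
Fix $\theta\in(0,1]$. For integers $i\ge0$, let $\mathcal N^i$ be the
space with norm
\[
\|f\|_{\mathcal N^i}=\|f\|_i+\sup_{h\ne0}|h|^{-\theta}
\|f(\cdot+h)-f\|_i ,
\]
taken componentwise for vector fields. By Plancherel's theorem,
$X_{i+\theta}$ embeds continuously in $\mathcal N^i$.

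\begin{proposition}\label{p-jackson}
\begin{enumerate}
\item[(i)] If $f\in X_1$ and $a\nabla f\in\mathcal N^0$, then for
$N\ge1$,
\[
\|Q_Nf\|\le CN^{-1-\theta}\big(\|f\|+\|a\nabla f\|_{\mathcal N^0}\big).
\]
\item[(ii)] If $a\in C_b^\gamma$ with $\gamma>0$, then J($1+\gamma$)
holds.
\end{enumerate}
\end{proposition}
\begin{proof}
Mollification at scale $1/N$ splits any $V\in\mathcal N^0$ as
$V=V_0+V_1$ with
\begin{equation}\label{moll}
\|V_0\|+N^{-1}\|V_1\|_1\le CN^{-\theta}\|V\|_{\mathcal N^0}.
\end{equation}
For (i), split $V=a\nabla f$ in this way and put $g=Q_Nf$. Then
\[
\|\Lambda g\|^2=(f,g)+\form(f,g)=(f-\dv V_1,g)+(V_0,\nabla g).
\]
Since $\|g\|\le N^{-1}\|\Lambda g\|$ and
$\|\nabla g\|\le C\|\Lambda g\|$, we get
$\|\Lambda g\|\le CN^{-\theta}(\|f\|+\|V\|_{\mathcal N^0})$, and (i)
follows.

For (ii) write $\gamma=k+\theta$. It suffices to prove
\begin{equation}\label{ind}
\|Q_Nf\|\le CN^{-i-\theta}\|f\|_{\mathcal N^i},\qquad i=0,\dots,k+1 .
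\end{equation}
By Leibniz' rule, multiplication by $a$ is bounded on $\mathcal N^i$
for $i\le k$. For $i=0$, (\ref{ind}) follows from (\ref{moll}) and
J(1), and for $i=1$ it follows from (i). For $2\le i\le k+1$ we have
$\mathcal N^i\subset\dom(L)$, and $I+L$ maps $\mathcal N^i$ boundedly
into $\mathcal N^{i-2}$. So the inequality
$\|Q_Nf\|\le N^{-2}\|Q_N(I+L)f\|$ reduces the case $i$ to the case
$i-2$.
\end{proof}

\begin{theorem}\label{t-range}
Let $s\ge0$.
\begin{enumerate}
\item[(i)] For every conductivity, the iteration is order optimal on
$M_p$ for $0<p\le2s+1$.
\item[(ii)] If $a\in C_b^\gamma$ with $\gamma>0$, it is order optimal
on $M_p$ for $0<p\le2s+1+\gamma$.
\item[(iii)] It is order optimal on $M_p$ for all $p>0$ if and only if
$a\in C_b^\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (ii), and sufficiency in (iii), follow from Theorem
\ref{t-char}, J(1) and Proposition \ref{p-jackson}. Conversely, order
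optimality for all $p$ gives J($q$) for all $q$. Then $\|Q_Nf\|$
decays faster than any power of $N$ for $f\in\ran(F_2)$. So these $f$
lie in every $\dom(L^k)$, and Proposition \ref{p-smooth} applies.
\end{proof}

\subsection{Sharpness of the range}
The spectral projections of $L$ are not explicit. The following test
requires only the form $\form$.

\begin{proposition}\label{p-test}
Let $m\ge1$ be an integer with $\|f\|_m\le C\|\Lambda^mf\|$ on
$\dom(\Lambda^m)$, and let $1<q<m+2$. Assume $\|w\|\le C_1$ and
$\|Q_Nw\|\le C_1N^{-q}$ for $N\ge1$. For all large $R=2^j$, let
$\psi_R$ satisfy $\|\psi_R\|_1\le C_2R$ and
$\|\psi_R\|_{-m}\le C_2R^{-m}$.
\begin{enumerate}
\item[(i)] We have $|\form(w,\psi_R)|\le CC_1C_2R^{2-q}$, with $C$
independent of $w$ and $R$.
\item[(ii)] If $|\form(w,\psi_R)|\ge cR^{2-q}$ for all large $R=2^j$,
then for every $s\ge0$,
\[
e_s(G^{2s}w,\delta)\asymp\ell^{-s-q/2}.
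\]
\end{enumerate}
\end{proposition}
\begin{proof}
Summation over dyadic spectral intervals shows that $w\in X_1$ and
\[
\|\Lambda^{m+2}P_Nw\|\le CC_1N^{m+2-q},\qquad
\|\Lambda Q_Nw\|\le CC_1N^{1-q}.
\]
For $1\le H\le R$ write $w=P_{R/H}w+(P_{HR}-P_{R/H})w+Q_{HR}w$. The
first part contributes at most $\|LP_{R/H}w\|_m\|\psi_R\|_{-m}$ to
$|\form(w,\psi_R)|$. For the other two parts we use
$|\form(f,\psi_R)|\le C\|\Lambda f\|\|\psi_R\|_1$. This gives
\[
|\form(w,\psi_R)|\le CC_2\Big(C_1R^{2-q}\big(H^{q-m-2}+H^{1-q}\big)
+HR^2\|Q_{R/H}w\|\Big).
\]
The choice $H=1$ proves (i).

For (ii), fix $H$ so large that the term containing $C_1$ is at most
half the assumed lower bound. Then $\|Q_{R/H}w\|\ge cR^{-q}$ for all
large $R=2^j$. By monotonicity, $\|Q_Nw\|\ge c_1N^{-q}$ for all large
$N$. After scaling we may assume $\|w\|\le1$. Apply (\ref{low}) with
$M=H_1N$, where $H_1\ge1$ satisfies $3C_1H_1^{-q}\le c_1/2$. We obtain
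$e_s(G^{2s}w,\delta)+\delta\ge cN^{-2s-q}$ with $N=K\sqrt\ell$, which
gives the lower bound. The upper bound is Proposition \ref{p-upper}
with $p=2s+q$.
\end{proof}

\begin{theorem}\label{t-weier}
Let $\gamma>0$ be noninteger, let $0<\varepsilon\le(2^\gamma-1)/2$,
and put
\begin{equation}\label{weier}
a(x)=\Big(1+\varepsilon\sum_{i\ge1}2^{-\gamma i}\cos(2^ix_1)\Big)I .
\end{equation}
Then $a\in C_b^\gamma$, and for every $s\ge0$ and every nonzero
$\fd\in H^\infty$,
\[
e_s(\fd,\delta)\asymp\ell^{-(2s+1+\gamma)/2},
\]
with constants depending on $\fd$. The iteration is order optimal on
$M_p$ if and only if $p\le2s+1+\gamma$.
\end{theorem}
\begin{proof}
We have $\frac12I\le a\le\frac32I$. The Weierstrass series in
(\ref{weier}) belongs to $C_b^\gamma$ because $\gamma$ is not an
integer. Let $w=B^{2s}\fd$, $q=1+\gamma$ and
$m=\lfloor\gamma\rfloor+1$. By (R3) and Proposition \ref{p-jackson},
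the assumptions of Proposition \ref{p-test} on $m$, $q$ and $w$ hold.

As $w$ is a nonzero element of $L^2(\R^d)$, we have
$\partial_1w\ne0$. Choose a real band-limited Schwartz function $\chi$
with $(\partial_1w,\chi)\ne0$, and put $\psi_R=\chi\sin(Rx_1)$ for
$R=2^j$. The Fourier transform of $\psi_R$ is supported within a fixed
distance of $(\pm R,0,\dots,0)$, so $\psi_R$ obeys the required
bounds. Regarding $a$ as a scalar, we have
\[
\form(w,\psi_R)=\int a\,\big(R\cos(Rx_1)\,\chi\,\partial_1w
+\sin(Rx_1)\,\nabla\chi\cdot\nabla w\big)\,dx .
\]
All derivatives of $\chi\,\partial_1w$ and $\nabla\chi\cdot\nabla w$
are integrable, so their Fourier transforms decay faster than any
power. Expand $a\cos(Rx_1)$ and $a\sin(Rx_1)$ in trigonometric series.
The coefficients are absolutely summable, uniformly in $R$. Apart from
the constant term $\frac\varepsilon2R^{-\gamma}$ of the first series,
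all frequencies have modulus at least $R/2$. Hence
\[
\form(w,\psi_R)=\tfrac\varepsilon2\,(\partial_1w,\chi)\,R^{1-\gamma}
+O(R^{-\gamma}).
\]
Since $1-\gamma=2-q$, Proposition \ref{p-test}(ii) gives the rate. It
excludes statement (b) of Theorem \ref{t-char} for $p>2s+1+\gamma$.
The remaining $p$ are covered by Theorem \ref{t-range}(ii).
\end{proof}

Since $\gamma$ may be arbitrarily small, the bound $2s+1$ in Theorem
\ref{t-range}(i) cannot be increased either.

\subsection{Two materials}
Saturation also occurs in the simplest composite medium. We write
$x=(x_1,x')$. For $d=1$, functions of $x'$ are numbers and integration
in $x'$ is omitted.

\begin{theorem}\label{t-layer}
Let $a=a_\pm I$ for $\pm x_1>0$, with positive numbers $a_+\ne a_-$,
and let $s\ge0$. The iteration is order optimal on $M_p$ if and only
if $p<2s+3/2$. If $\fd\in X_{2s+2}$ and $\partial_1B^{2s}\fd$ has a
nonzero trace on $\{x_1=0\}$, then
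\[
e_s(\fd,\delta)\asymp\ell^{-s-3/4}.
\]
\end{theorem}
\begin{proof}
For a square integrable vector field $V$ and $h\in\R^d$,
\[
\|(aV)(\cdot+h)-aV\|\le C\|V(\cdot+h)-V\|
+C\|V\|_{L^2(\{|x_1|\le|h|\})}.
\]
For $0<\theta<1/2$, the last norm is at most $C|h|^\theta\|V\|_\theta$,
by H\"older's inequality and the embedding
$H^\theta(\R)\subset L^{2/(1-2\theta)}(\R)$ in the variable $x_1$. It
is also at most $C|h|^{1/2}\|V\|_1$, since
$H^1(\R)\subset L^\infty(\R)$. Proposition \ref{p-jackson}(i)
therefore gives J($q$) for all $q<3/2$, and
\begin{equation}\label{tail}
\|Q_Nw\|\le CN^{-3/2}\|w\|_2\qquad(w\in X_2).
\end{equation}

Choose $\vartheta\in C_c^\infty(\R)$ with $\vartheta'(0)=1$ and
$0\ne\chi\in C_c^\infty(\R^{d-1})$, and put
$\psi_R=R^{1/2}\vartheta'(Rx_1)\chi(x')$. Then $\|\psi_R\|\le C$ and
$\|\psi_R\|_1\le CR$. Also $\|\psi_R\|_{-1}\le C/R$, because $\psi_R$
is the $x_1$-derivative of a function of norm $C/R$. Integration by
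parts in the two half-spaces gives, for $w\in X_2$,
\begin{equation}\label{jump}
\form(w,\psi_R)=(a_--a_+)R^{1/2}\int\partial_1w(0,x')\chi(x')\,dx'
+O(\|w\|_2).
\end{equation}
For $w=B^{2s}\fd$ as in the theorem, we can choose $\chi$ so that the
integral is nonzero. The asserted rate then follows from (\ref{tail})
and Proposition \ref{p-test}(ii) with $m=1$ and $q=3/2$.

It remains to exclude J(3/2). If it held, then Proposition
\ref{p-test}(i) and (\ref{jump}) would give, as $R\to\infty$,
\[
\Big|\int\partial_1w(0,x')\chi(x')\,dx'\Big|\le C\|w\|_{3/2}
\qquad(w\in X_2).
\]
Taking $w=w_1(x_1)\chi(x')$, we would find that $w_1\mapsto w_1'(0)$
is bounded in the norm of $H^{3/2}(\R)$. This is false, since
$\int_\R\xi^2(1+\xi^2)^{-3/2}\,d\xi=\infty$. So J($q$) holds exactly
for $q<3/2$, and Theorem \ref{t-char} completes the proof.
\end{proof}

\end{document}
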